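\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\numberwithin{equation}{section}
\renewcommand{\theequation}{\arabic{section}.\arabic{equation}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\T}{\mathcal T}
\newcommand{\bA}{\mathbf A}
\newcommand{\bG}{\mathbf G}
\newcommand{\bM}{\mathbf M}
\newcommand{\bJ}{\mathbf J}
\newcommand{\bg}{\mathbf g}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\head}[1]{\par\medskip\noindent\textsc{#1}:\ }
\newcommand{\step}[1]{\par\smallskip\noindent\textit{#1}\ }
\newcommand{\qed}{\hfill$\Box$\par\medskip}

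\begin{document}

\title{Diffusion in the Anderson model with free random variables:\\
many-particle CPA and free Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Neu and Speicher calculated the one- and two-particle Green functions of the Anderson model with free site variables. Here the Green functions of every order are obtained from one matrix CPA equation, and the diffusive limit of the model is determined. The dimension is arbitrary, the hopping has a finite first moment and a dispersion without flat parts, and the single-site distribution is any probability measure other than a point mass. Wherever the density of states is positive, the long-range, low-frequency limit of the Green functions depends only on this density and on a diffusion tensor. The main result is a non-commutative invariance principle: at given energy, the rescaled unitaries $e^{-ip\cdot X(s)}e^{ip\cdot X(t)}$ converge jointly, in all time orderings, to free unitary Brownian motions. Successive position measurements yield a classical Brownian motion. For bounded free disorder the displacement operator, in contrast, converges to a free Brownian motion. The limit theorems for the Green functions and the unitaries also hold for $n$ randomly rotated orbitals per site, on time scales $T\to\infty$ with $T^3\log T\ll n^2$.
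\end{abstract}

\noindent{\bf Key-words}: Disordered systems, CPA, quantum diffusion, free Brownian motion.

\section{Introduction}\label{S1}

Since Anderson's work \cite{And}, transport in a random lattice has mostly been calculated by approximation. When the disorder is neither weak nor gaussian, the standard one is the coherent-potential approximation (CPA) \cite{CPA,Vel}. Extending Wegner's $n$-orbital model \cite{Weg}, Neu and Speicher \cite{NS} found a hamiltonian for which CPA is exact. It is
\begin{equation}\label{H}
H=H_0+V,\qquad H_0=\sum_{r,r'\in\Z^d}v_{r-r'}|r\rangle\langle r'|,\qquad
V=\sum_{r\in\Z^d}f_r|r\rangle\langle r| ,
\end{equation}
where the $f_r$ are free and have a common distribution $\nu$. This is the limit $n\to\infty$ of the model in which the $f_r$ are independent random rotations of one $n\times n$ matrix. Throughout we assume the following.
\begin{itemize}
\item[(A)] $v_{-r}=\bar v_r$, $\sum_r(1+|r|)|v_r|<\infty$, and each level set of $\varepsilon(k)=\sum_rv_re^{-ik\cdot r}$ has measure zero.
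\item[(B)] $\nu$ is not a point mass.
\end{itemize}
Every finite-range hopping with non-constant $\varepsilon$ satisfies (A). No moment or density is required of $\nu$.

In \cite{NS} the averages of one and of two resolvents (1PG and 2PG) are calculated and shown to solve the CPA equations. An expansion of the 2PG gives a diffusive pole whose form does not depend on $\nu$. Schulz-Baldes and Bellissard \cite{SB} used these formulas to calculate the diffusion exponent. For \emph{gaussian} blocks of finite size much more is known. The loop hierarchy of Yau and Yin \cite{YY} gives tree formulas and bounds for products of many resolvents, and quantum diffusion for the 2PG on much longer time scales than ours; see \cite{TYY} for the block Anderson model. Diffusion at \emph{weak} disorder is treated in \cite{ESY,Fu,QD}. These works do not cover randomly rotated blocks of arbitrary spectrum.

The 2PG only gives the distribution of the position $X(t)$ at one time. The operators $X(t)$ at different times do not commute, and their joint distribution involves Green functions of all orders. To our knowledge its scaling limit has not been identified, even for Wegner's model. We prove that it is a free Brownian motion. More precisely, put
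\begin{equation}\label{UT}
X_T(t)=T^{-1/2}e^{iTtH}Xe^{-iTtH},\qquad
U^T_p(s,t)=e^{-ip\cdot X_T(s)}e^{ip\cdot X_T(t)} .
\end{equation}
Let $\tau$ be the averaged expectation at the origin and $\rho$ the density of states. Theorem 3 states that under (A) and (B), for all wave vectors and all times,
\begin{equation}\label{main}
\tau\Big(\prod_aU^T_{p_a}(s_a,t_a)\Big)\longrightarrow
\int\varphi_E\Big(\prod_aU_{p_a}(s_a,t_a)\Big)\rho(E)\,dE .
\end{equation}
Under the trace $\varphi_E$ the $U_p$ are free unitary Brownian motions, all driven by one $d$-dimensional free Brownian motion with the CPA diffusion tensor $D_E$. The limit is $T\to\infty$, either for $n=\infty$ or for finite $n$ with $T^3\log T/n^2\to0$. Freeness of observables at distant times was proved for Wigner matrices in \cite{CES}. It was used in \cite{JH} to explain heuristically why time averages of observables are semicircular.

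On the way we extend two results of \cite{NS} to all orders. Theorem 1 gives the exact solution and its CPA form, and Theorem 2 proves the universality of the long-range behaviour. We collect the products of resolvents in one triangular matrix, a device from operator-valued free probability \cite{OV}. The proof rests on two observations. First, the Schwarz--Pick lemma forces the matrix self-energy to become an affine function of an involution $Q$, whatever $\nu$ is. Second, $Q^2=1$ is the Laplace transform of an identity expressing that past and future are free.

Sect.~\ref{S2} contains what we need about free convolution and free Brownian motion. The Green functions are treated in sect.~\ref{S3}. In sect.~\ref{S4} we prove (\ref{main}) and draw its consequences for position and displacement. Sect.~\ref{S5} gives examples and sect.~\ref{S6} a summary.

\section{Free convolution and free Brownian motion}\label{S2}

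\subsection{Subordination and the band}

Write $\int_k=(2\pi)^{-d}\int_{[-\pi,\pi]^d}d^dk$. Let $\mu_0$ be the distribution of $\varepsilon(k)$, which has no atoms, and let $\mu_1=\nu$. Put
\[
G_j(w)=\int\frac{\mu_j(dy)}{w-y},\qquad h_j(w)=\frac1{G_j(w)}-w\qquad(j=0,1).
\]
Functions on the upper half plane $\C^+$ are extended to the lower one by reflection. Since $\mu_j$ is not a point mass, $h_j$ maps $\C^+$ into $\C^+$.

Let $g$ be the Cauchy transform of the free convolution $\mu_0\boxplus\mu_1$. The subordination theorem \cite{Sub,BB} provides analytic maps $\omega_0,\omega_1:\C^+\to\C^+$ with $\omega_j(iy)/iy\to1$ as $y\to\infty$ and
\begin{equation}\label{sub}
g=G_0(\omega_0)=G_1(\omega_1),\qquad \omega_0+\omega_1=z+1/g .
\end{equation}
Thus $\omega=(\omega_0,\omega_1)$ solves
\begin{equation}\label{sys}
w_1=z+h_0(w_0),\qquad w_0=z+h_1(w_1),
\end{equation}
and $\omega_0$ is a fixed point of $\Phi_z(w)=z+h_1(z+h_0(w))$. Put $I_j=\int|\omega_j-y|^{-2}\mu_j(dy)$. Taking imaginary parts in (\ref{sub}) gives, for non-real $z$,
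\begin{equation}\label{theta}
\theta_j:=\frac{|g|^2}{I_j}=\frac{\im\omega_j}{\im(1/g)}\in(0,1),\qquad
\theta_0+\theta_1=1+\frac{\im z}{\im(1/g)}>1 .
\end{equation}
The next statement is in substance due to Belinschi and Bercovici \cite{BB,Bel}. We include a proof for our situation.

\head{Proposition 1} (i) $g$ is bounded.

(ii) For $\im z\ge0$, (\ref{sys}) has at most one solution in $\C^+\times\C^+$, and there $|\Phi_z'(w_0)|<1$.

(iii) $\mu_0\boxplus\mu_1$ has a continuous density $\rho$. The functions $\omega_j$ continue analytically across the \emph{band} $\B=\{E:\rho(E)>0\}$, with values in $\C^+$.

\head{Proof} (i) Let $m_j$ be the supremum of the $\mu_j$-masses of intervals of length $2\delta$. By (A) and (B) we can fix $\delta>0$ with $m_0+m_1<1$. Splitting the integral $G_j(\omega_j)$ at $|y-\re\omega_j|=\delta$ gives $|g|\le\delta^{-1}+\sqrt{m_jI_j}$. If $\delta|g|>1$, then $m_j\ge\theta_j(1-1/(\delta|g|))^2$. Summing over $j$ gives $(1-1/(\delta|g|))^2\le m_0+m_1$, which bounds $|g|$.

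(ii) $G_0$ is not rational, so $h_0$ is not an automorphism of $\C^+$. By the Schwarz--Pick lemma $\Phi_z$ strictly decreases hyperbolic distances, and its derivative at a fixed point has modulus less than one.

(iii) Suppose (\ref{sys}) has a solution in $\C^+\times\C^+$ at a real $E$. Then (ii) and the implicit function theorem continue $\omega$ across $E$, and $\im g(E)<0$. At any other real $E$ we claim that $\im g(z)\to0$ as $z\to E$. Otherwise $g$ tends to a non-real number along a sequence. Since $G_0$ vanishes at infinity, $\omega_0$ stays bounded, and so does $\omega_1$. Along a subsequence both converge, and by (\ref{sub}) one limit lies in $\C^+$. By (\ref{sys}) the other does too, a contradiction. Hence $\im g$ is continuous up to the real axis. \qed

For $E\in\B$ we define
\begin{equation}\label{D}
\beta_E(k)=-\im\frac1{\omega_0(E)-\varepsilon(k)},\qquad
D_E(p,p')=\frac1{\pi\rho(E)}\int_k(p\cdot\nabla\varepsilon)(p'\cdot\nabla\varepsilon)\,\beta_E^2 .
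\end{equation}
We have $\beta_E>0$ and $\int_k\beta_E=\pi\rho(E)$. The form $D_E$ is positive definite if the vectors $r$ with $v_r\ne0$ span $\R^d$. We abbreviate $D(p)=D(p,p)$.

\subsection{Description of free Brownian motion by an involution}

Let $D$ be a non-negative symmetric form on $\R^d$. Let $S(t)$, $t\in\R$, be a $d$-dimensional free Brownian motion with $S(0)=0$, in a von Neumann algebra with trace $\varphi$. Its increments over disjoint intervals are free. An increment $\Delta S$ over a time $h$ is a centred semicircular family with $\varphi[(p\cdot\Delta S)(p'\cdot\Delta S)]=2hD(p,p')$. For $t\ge s$ let $U_p(s,t)$ solve
\begin{equation}\label{sde}
dU_p=iU_p\;p\cdot dS(t)-D(p)\,U_p\,dt,\qquad U_p(s,s)=1,
\end{equation}
and put $U_p(t,s)=U_p(s,t)^*$. We write $\varphi_E$ for $\varphi$ when $D=D_E$.

We use the following standard consequences of free It\^o calculus \cite{Bia,BS}. The operator $U_p(s,t)$ is unitary and lies in the algebra generated by the increments between $s$ and $t$. One has $U_p(s,t)U_p(t,t')=U_p(s,t')$, and the joint distribution is invariant under time shifts. For $u_p=U_p(t,t+h)$ and $h\downarrow0$,
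\begin{equation}\label{ito}
\|u_p-1-ip\cdot\Delta S\|=O(h),\qquad\|p\cdot\Delta S\|=O(\sqrt h),\qquad
\varphi(u_pu_{p'}^*)=e^{-hD(p-p')},
\end{equation}
the last identity being valid for all $h\ge0$.

Fix $m\ge2$, vectors $p_1,\dots,p_m\in\R^d$ and non-real numbers $\zeta_1,\dots,\zeta_m$. Let $\sigma_a$ be the sign of $\im\zeta_a$, and put $k_a(s)=-i\sigma_ae^{i\zeta_as}\,1_{\{\sigma_as>0\}}$. For times $t_0,\dots,t_m$ with $t_m=t_0$ define
\begin{equation}\label{loop}
w=U_{p_1}(t_0,t_1)\cdots U_{p_m}(t_{m-1},t_m),\qquad W=\varphi(w),\qquad
\kappa=\prod_{a=1}^mk_a(t_{a-1}-t_a).
\end{equation}
Let $\Lambda$ be the $m\times m$ matrix whose only non-zero entries are $\Lambda_{aa}=\zeta_a$ and $\Lambda_{a,a+1}=-1$.

\head{Proposition 2} There is exactly one upper triangular matrix $Q$ with $Q_{aa}=\sigma_a$ and
\begin{equation}\label{Q}
Q^2=1,\qquad i[\Lambda,Q]_{ab}=\sum_lD(p_a-p_b,p_l)\,Q_{al}Q_{lb}\quad(a<b).
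\end{equation}
It satisfies
\begin{equation}\label{QW}
Q_{1m}=2i\int\kappa\,W\,dt_1\cdots dt_{m-1}.
\end{equation}

\head{Remark} Eq.~(\ref{Q}) is a triangular matrix form of Usadel's equation \cite{Usa}. The first identity in (\ref{loopeq}) below is Voiculescu's liberation identity \cite{Lib}. The second is of the type of the Makeenko--Migdal equations \cite{Lev}.

\head{Proof}
\step{Uniqueness.} We use induction on $b-a$. If $\sigma_a=\sigma_b$, the first equation gives $2\sigma_aQ_{ab}=-\sum_{a<l<b}Q_{al}Q_{lb}$. If $\sigma_a=-\sigma_b$, we use the second equation and
\[
[\Lambda,Q]_{ab}=(\zeta_a-\zeta_b)Q_{ab}-Q_{a+1,b}+Q_{a,b-1}.
\]
The coefficient of $Q_{ab}$ is $\sigma_aD(p_a-p_b)-i(\zeta_a-\zeta_b)$, which has non-zero real part.

\step{Two identities for loops.} Let $\kappa\ne0$, so that $\sigma_l$ is the sign of $t_{l-1}-t_l$, and let $t_l\neq t_0$ for $0<l<m$. Call $l$ a crossing if $t_0$ lies strictly between $t_{l-1}$ and $t_l$. Cutting the $l$-th factor at time $t_0$ then splits $w=w_l'w_l''$ into two loops. Put $c_1=\sigma_1W$ and $c_m=\sigma_mW$. For $1<l<m$ put $c_l=2\sigma_l\varphi(w_l')\varphi(w_l'')$ if $l$ is a crossing, and $c_l=0$ otherwise. With $q=p_1-p_m$ we claim
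\begin{equation}\label{loopeq}
\sum_lc_l=0,\qquad\partial_{t_0}W=-\sum_lD(q,p_l)\,c_l ,
\end{equation}
where $t_m$ moves together with $t_0$.

Cut $w$ at all crossings. This gives $w=x_1\cdots x_N$, where the $x_j$ belong alternately to the past and to the future of $t_0$. Put $\pi_j=\varphi(x_1\cdots x_j)\varphi(x_{j+1}\cdots x_N)$. The signs at the start, at the successive crossings and at the end alternate. Therefore
\[
\sum_lc_l=\sigma_1\sum_{j=1}^N(-1)^j(\pi_j-\pi_{j-1})=\pm(\varphi\otimes\varphi)(\partial w).
\]
Here $\partial$ is the derivation on the algebraic free product of past and future which is $x\otimes1-1\otimes x$ on the future and $1\otimes x-x\otimes1$ on the past. By freeness, $(\varphi\otimes\varphi)\partial$ vanishes on alternating products of centred elements. These and $1$ span the free product, which proves the first identity.

For the second, put $u_l=U_{p_l}(t_0,t_0+h)$ with $h>0$ small, and $x=u_mu_1^*-1$. Then $W(t_0+h)-W(t_0)=\varphi(xw)$. By (\ref{ito}), $x=-iq\cdot\Delta S+O(h)$ and $\varphi(x)=-hD(q)+O(h^2)$. Each segment $l$ of $w$ which covers $[t_0,t_0+h]$ contains a factor $u_l^{-\sigma_l}=1-i\sigma_lp_l\cdot\Delta S+O(h)$. The remaining factors generate an algebra which is free from the increments in this interval. For $y,y'$ in that algebra, $\varphi(xy)=\varphi(x)\varphi(y)$ and
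\[
\varphi[(q\cdot\Delta S)\,y\,(p\cdot\Delta S)\,y']=2hD(q,p)\varphi(y)\varphi(y').
\]
The covering segments are the crossings, the first segment if $\sigma_1=-1$, and the last if $\sigma_m=1$. Expanding to order $h$ gives
\[
\partial_{t_0}W=\big[-D(q)+(1-\sigma_1)D(q,p_1)-(1+\sigma_m)D(q,p_m)\big]W-\sum_{1<l<m}D(q,p_l)c_l ,
\]
which is the second identity. This right derivative is bounded and piecewise continuous, and $W$ is continuous. So $W$ is Lipschitz in $t_0$.

\step{Laplace transformation.} Define $Q_{ab}$ for $a<b$ by (\ref{QW}), applied to the indices $a,\dots,b$. It suffices to check the $(1,m)$ entries of (\ref{Q}) for every $m$. For $m=2$ we get $Q_{12}=0$ if $\sigma_1=\sigma_2$, and otherwise
\begin{equation}\label{pole}
Q_{12}=\frac{2i}{D(q)-i\sigma_1(\zeta_1-\zeta_2)} .
\end{equation}
In both cases (\ref{Q}) holds.

Let $m\ge3$. For $1<l<m$, the product $k_l(t_{l-1}-t_0)k_l(t_0-t_l)$ equals $-i\sigma_lk_l(t_{l-1}-t_l)$ if $l$ is a crossing, and vanishes otherwise. Hence $Q_{1l}Q_{lm}=2i\int\kappa\,c_l$, and this is also true for $l=1,m$. The first identity in (\ref{loopeq}) gives $(Q^2)_{1m}=0$.

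By stationarity $\int\kappa W$ does not depend on $t_0$, so $\int(\partial_{t_0}\kappa)W=-\int\kappa\,\partial_{t_0}W$. Since $k_a'=i\zeta_ak_a-i\delta_0$, we have
\[
2i\int(\partial_{t_0}\kappa)W=i(\zeta_1-\zeta_m)Q_{1m}-iQ_{2m}+iQ_{1,m-1}=i[\Lambda,Q]_{1m}.
\]
The second identity in (\ref{loopeq}) now gives the second equation in (\ref{Q}). \qed

\section{Site-diagonal Anderson model and its Green functions}\label{S3}

\subsection{The model}

For $n<\infty$ let $f_r=u_rf^{(n)}u_r^*$, with independent Haar unitaries $u_r\in U(n)$. The $f^{(n)}$ are hermitian matrices whose eigenvalue distributions $\nu_n$ converge weakly to $\nu$. We write $\tr=n^{-1}\Tr$ and $\av{\cdot}=\E\tr$. For $n=\infty$ the $f_r$ are free self-adjoint operators with distribution $\nu$, affiliated with a von Neumann algebra with trace $\av{\cdot}$.

An operator $Y$ on the lattice has blocks $Y_{rs}$. We denote by $\av Y$ the operator on $\ell^2(\Z^d)$ with entries $\av{Y_{rs}}$, and we put $\tau(Y)=\av{Y_{00}}$. For $p\in\R^d$ let
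\[
H^p=e^{-ip\cdot X}He^{ip\cdot X}=H_0^p+V,
\]
where $H_0^p$ has the dispersion $\varepsilon(k+p)$. We call $p$ the twist. By translation invariance, $\tau$ is a trace on the algebra generated by the translations and the bounded functions of all $H^p$. We write $\|Y\|_2^2=\tau(YY^*)$ and $R(z)=(z-H)^{-1}$.

\head{Definition} A \emph{scaling limit} is a limit along pairs $(n,T)$, $n\in\mathbb N\cup\{\infty\}$, with
\begin{equation}\label{scal}
T\to\infty,\qquad n^{-2}\,T^3\log T\to0 .
\end{equation}
For $n=\infty$ the second condition is empty.
\medskip

Fix $m\ge1$, $0<\eta\le1$, non-real $z_a$, twists $p_a$, and operators $B_a$ on $\ell^2(\Z^d)$ whose rows and columns are bounded in $\ell^1$. Let $\bA$ be the $m\times m$ matrix of operators with non-zero entries
\begin{equation}\label{A}
\bA^{aa}=z_a-H_0^{p_a},\qquad\bA^{a,a+1}=-\eta B_a .
\end{equation}
Then $\bG=(\bA-V)^{-1}$ is upper triangular. With $R_a=(z_a-H^{p_a})^{-1}$ its entries are
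\begin{equation}\label{chain}
\bG^{ab}=\eta^{b-a}R_aB_aR_{a+1}\cdots B_{b-1}R_b .
\end{equation}
We define the upper triangular $m\times m$ matrices
\[
\bg_r=\av\bG_{rr},\qquad\Theta_r=\bg_r^{-1}(\bA\av\bG)_{rr},\qquad\Sigma_r=\Theta_r-\bg_r^{-1}.
\]
The inverse exists because the diagonal of $\bg_r$ is non-real. Errors are measured by
\begin{equation}\label{err}
\vartheta=\frac{\T}{n^2\eta^2},\qquad\T=1+\max_a\big\langle(\im R(z_a)_{00})^2\big\rangle .
\end{equation}
For $n=\infty$ we have $\vartheta=0$ and $\nu_\infty=\nu$.

\head{Proposition 3} For fixed $\bA$, the entries of $\av\bG$ converge as $n\to\infty$ to those of the free model. For all $n\le\infty$ and all sites $r,s$,
\begin{gather}
(\bA\av\bG)_{rr}=(\av\bG\bA)_{rr},\label{ward}\\
\big\|\big((\bA-\Sigma_r)\av\bG-1\big)_{rs}\big\|\le C\vartheta\,\|\bg_r^{-1}\|,\label{E1}\\
\Big\|\bg_r-\int(\Theta_r-y)^{-1}\nu_n(dy)\Big\|\le C\vartheta\,\|\bg_r^{-1}\|\,\sup_{y\in\R}\|(\Theta_r-y)^{-1}\|,\label{E2}
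\end{gather}
the last provided the diagonal of $\Theta_r$ is non-real. The constant depends only on $m$, $H_0$ and upper bounds for $|z_a|$, $\eta/|\im z_a|$ and the $\ell^1$ norms of the rows and columns of $B_a$.

\head{Remark} Combining Haar invariance with a variance bound is the method of Pastur and Vasilchuk and of Kargin \cite{PV} for a sum of two matrices.

\head{Proof} If all $|\im z_a|>\sum_r|v_r|$, expand each $R_a$ in powers of the hopping. An entry of $\av\bG$ becomes a sum of mixed moments of the bounded matrices $(z_a-f_r)^{-1}$. The sum converges absolutely and uniformly in $n$. Independent Haar rotations of a bounded family with a limit distribution are asymptotically free \cite{Voi}, so each term converges to its free value. Vitali's theorem extends the convergence to all non-real $z_a$. It therefore suffices to prove the three relations for $n<\infty$.

We have $V\bG=\bA\bG-1$ and $\bG V=\bG\bA-1$. Both sides of (\ref{ward}) thus equal $1+\av{f_r\bG_{rr}}$. In particular $\av{f_r\bG_{rr}}=\bg_r\Sigma_r$.

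Next let $|\psi|\le1$ and $F=\tr(\psi(f_x)\bG^{ab}_{rs})$. We claim that $\operatorname{Var}F\le C\vartheta$. We use the Poincar\'e inequality $\operatorname{Var}F\le Cn^{-1}\E\|\nabla F\|^2_{\rm HS}$ on $U(n)$ \cite{MM}, summed over the sites by the Efron--Stein inequality. Under $f_y\mapsto e^{tK}f_ye^{-tK}$ the derivative of $F$ is
\[
\tr(K[f_y,Y_{yy}])+\delta_{xy}\tr\big(K[\psi(f_x),\bG_{rs}^{ab}]\big),\qquad
Y=\sum_l\bG^{lb}|s\rangle\psi(f_x)\langle r|\bG^{al}.
\]
Hence $\operatorname{Var}F\le Cn^{-3}(\E\|[V,Y]\|_{\rm HS}^2+n\eta^{-2})$. By (\ref{chain}), $\bG^{lb}$ and $V\bG^{lb}=(\bA\bG-1)^{lb}$ have the form $LR_b+L'$ with $\|L\|,\|L'\|\le C$. Likewise $\bG^{al}$ and $\bG^{al}V$ have the form $R_aL+L'$. Moreover
\[
\E\big\|R_b|s\rangle\psi(f_x)\langle r|R_a\big\|^2_{\rm HS}
\le\E\,\|(R_b^*R_b)_{ss}\|_{\rm HS}\|(R_aR_a^*)_{rr}\|_{\rm HS}\le Cn\eta^{-2}\T ,
\]
because $R_a^*R_a=-\im R_a/\im z_a$ and a twist does not change diagonal blocks. The terms with fewer resolvents are at most $Cn\eta^{-2}$. This proves the claim, and no bound on $\|V\|$ was used. Since $f_r\bG_{rs}=(\bA\bG-1)_{rs}$ and the rows of $\bA$ are summable, the same variance bound holds for $\tr(\psi(f_r)f_r\bG_{rs}^{ab})$.

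Write $f=f_r$ and $\psi=\psi(f_r)$. Haar invariance gives
\[
\E\big(\bG_{rr}[K,f]\bG_{rs}\psi+\bG_{rs}[K,\psi]\big)=0
\]
for antihermitian $K$, and by linearity for all $K$. Take for $K$ the matrix unit $e_{\alpha\beta}$, multiply by $e_{\beta\alpha}$, take the orbital trace and sum over $\alpha,\beta$. This yields
\[
\E\big[\tr\bG_{rr}\,\tr(\psi f\bG_{rs})-\tr(f\bG_{rr})\,\tr(\psi\bG_{rs})+\tr\psi\,\tr\bG_{rs}-\tr(\psi\bG_{rs})\big]=0 .
\]
Factorizing the expectations costs $O(\vartheta)$. For $\psi=1$ we obtain (\ref{E1}). For $s=r$ we obtain
\[
\bg_r\Big(\int\psi\,d\nu_n-\av{\psi(f)(\Theta_r-f)\bG_{rr}}\Big)=O(\vartheta).
\]
Multiply by $\bg_r^{-1}$ and take for $\psi(y)$ the entries of $(\Theta_r-y)^{-1}$, suitably normalized. Multiplying from the left by the corresponding matrix units and summing gives (\ref{E2}). \qed

\subsection{One-particle Green function}

For $m=1$ put $g_n(z)=\tau(R(z))$ and $w=(w_0,w_1)=(z-\Sigma_r,\Theta_r)$. Explicitly,
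\begin{equation}\label{w}
w_0=1/g_n+\lambda,\qquad w_1=z-\lambda,\qquad\lambda=\tau(H_0R(z))/g_n .
\end{equation}
These functions do not depend on the site or the twist, and they commute with complex conjugation. For general $m$ they give the diagonal entries of $\bg_r,\Sigma_r,\Theta_r$. The first sentence of the next proposition is the 1PG of \cite{NS}.

\head{Proposition 4} For $n=\infty$ one has $g_n=g$ and $w=\omega$. If $z\in\C^+$ tends to $E\in\B$ and $n^2(\im z)^3\to\infty$, then $w(z)\to\omega(E)$ and $g_n(z)\to g(E)$.

\head{Proof} We begin with an observation.
\begin{itemize}
\item[$(*)$] Let $z\to z_*$ and $n^2(\im z)^3\to\infty$. If $g_n$ stays bounded and $w$ stays in a compact subset of $\C^+\times\C^+$, then each limit point of $w$ solves (\ref{sys}) at $z_*$.
\end{itemize}
Indeed, $1/g_n=w_0+w_1-z$ is bounded. Take $\eta=\min(1,\im z)$. Since $\T\le1+|g_n|/\im z$, we have $\vartheta\to0$. By Wiener's lemma the kernel of $(w_0-H_0)^{-1}$ is bounded in $\ell^1$. Thus (\ref{E1}) gives $g_n-G_0(w_0)\to0$, and (\ref{E2}) gives $g_n-G_1(w_1)\to0$. This proves $(*)$.

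Let $z=x+iy$ with $x$ in a compact interval $I$. Then $g_n$ differs from the Cauchy transform of $\nu_n$ by at most $\|H_0\|/y^2$. By tightness, $|g_n|\ge1/(2y)$ for all $n$ once $y$ is large, and so $|\lambda|\le2\|H_0\|$. Since $\im(1/g_n)\ge y$, the hypotheses of $(*)$ hold at each fixed large height $y$. By Proposition 1(ii), $w\to\omega$ there, uniformly in $x$. For $n=\infty$ the first assertion follows by analytic continuation.

Now let $I\subset\B$ be a neighbourhood of $E$. On the rectangle $I+i[0,y]$ the map $\omega$ is continuous with values in $\C^+\times\C^+$, and $|\omega_0+\omega_1-z|=1/|g|$ is bounded below. So there is $\delta>0$ such that $|w-\omega|\le\delta$ implies the boundedness hypotheses of $(*)$. Descend vertically from height $y$ to the given point $z$. If $|w-\omega|$ reached $\delta$ on the way for infinitely many members of the sequence, $(*)$ would contradict the uniqueness in Proposition 1(ii). Hence it stays below $\delta$, and $(*)$ applies at $z$. \qed

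\subsection{Many-particle Green functions and CPA}

\head{Theorem 1} Let $n=\infty$, assume (A) and (B), and take $\eta=1$ and $p_a=0$ in (\ref{A}). For all non-real $z_1,\dots,z_m$ there is exactly one bounded family of upper triangular matrices $\Sigma_r$, with diagonal $z_a-\omega_0(z_a)$, which solves the CPA equation
\begin{equation}\label{cpa}
\int(y-\Sigma_r)\big[1-\bM_{rr}(y-\Sigma_r)\big]^{-1}\nu(dy)=0,\qquad
\bM=\Big(\bA-\sum_r\Sigma_r|r\rangle\langle r|\Big)^{-1}.
\end{equation}
For this family
\begin{equation}\label{mPG}
\big\langle R(z_1)B_1R(z_2)\cdots B_{m-1}R(z_m)\big\rangle=\bM^{1m}.
\end{equation}

\head{Remark} The choice $B_a=|s_a\rangle\langle r_{a+1}|$ gives every $m$-particle Green function $\av{R(z_1)_{r_1s_1}\cdots R(z_m)_{r_ms_m}}$. The cases $m=1,2$ correspond to Theorems 2--4 of \cite{NS}.

\head{Proof} Put $\bg=\bM_{rr}$ and $\Theta=\Sigma_r+\bg^{-1}$. The diagonal of $\Theta$ is $\omega_1(z_a)$. The integrand in (\ref{cpa}) equals $\bg^{-1}(\Theta-y)^{-1}\bg^{-1}-\bg^{-1}$, so (\ref{cpa}) says $\bg=G_1(\Theta)$. Existence and (\ref{mPG}) now follow from Propositions 3 and 4.

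Consider two solutions whose entries agree at distance less than $b-a$ from the diagonal. Let $s_r$ be the difference of their entries $\Sigma_r^{ab}$. Let $M_a(r)$ be the kernel of $(\omega_0(z_a)-H_0)^{-1}$, and put $\gamma=g(z_a)g(z_b)$. Define
\[
K(r)=\frac{M_a(r)M_b(-r)}\gamma\,1_{\{r\ne0\}},\qquad
c=\int\prod_{z\in(z_a,z_b)}\Big(\frac1{g(z)(\omega_1(z)-y)}-1\Big)\nu(dy),
\]
the product having two factors. By the resolvent identity, the entries $\bg^{ab}$ differ by $\gamma(s+K*s)$. Hence the $\Theta^{ab}$ differ by $-K*s$, and the $G_1(\Theta)^{ab}$ differ by $\gamma(1+c)K*s$. It follows that $s=c\,K*s$. By the Cauchy--Schwarz inequality and (\ref{theta}),
\[
|c|^2\|K\|_1^2\le\prod_{z\in(z_a,z_b)}\frac{(1-\theta_0(z))(1-\theta_1(z))}{\theta_0(z)\theta_1(z)}<1 .
\]
Since $s$ is bounded, $s=0$. \qed

\subsection{Long-range behaviour}

\head{Theorem 2} Assume (A) and (B), and let $\rho(E)>0$. Fix $m\ge2$, non-real $\zeta_a$ and $p_a\in\R^d$. Put $\eta=1/T$ and $R_a=(E+\eta\zeta_a-H^{\sqrt\eta\,p_a})^{-1}$. In every scaling limit
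\begin{equation}\label{univ}
F_T(E):=\eta^{m-1}\,\tau(R_1\cdots R_m)\longrightarrow-i\pi\rho(E)\,Q_{1m},
\end{equation}
where $Q$ is the solution of (\ref{Q}) with $D=D_E$.

\head{Remark} The trace in (\ref{univ}) is the Fourier transform of $\av{R(z_1)_{0r_1}R(z_2)_{r_1r_2}\cdots R(z_m)_{r_{m-1}0}}$ at the wave vectors $\sqrt\eta\,(p_a-p_{a+1})$, with $z_a=E+\eta\zeta_a$. For $m=2$, (\ref{pole}) is the diffusive pole of \cite{Weg,NS}.

\head{Proof} We use (\ref{A}) with $z_a=E+\eta\zeta_a$ and $B_a=1$. Everything is then translation invariant, and we drop the index $r$. In momentum space $\bA=E+\eta\Lambda-\varepsilon(k)-\Delta(k)$, where $\Delta$ is the diagonal matrix of the changes of $\varepsilon$ under the twists. Let $\delta$ be the $\ell^1$ norm of the kernel of $\Delta$. Put
\[
\Omega=E+\eta\Lambda-\Sigma,\qquad\bM(k)=(\Omega-\varepsilon(k)-\Delta(k))^{-1}.
\]

\step{Step 1: Bounds, uniform in the twists.} In this step the twists are arbitrary. By Proposition 4, the diagonal entries of $\bg,\Omega,\Theta$ tend to $g(E),\omega_0(E),\omega_1(E)$ or their conjugates. For $a<b$, (\ref{chain}) and the Cauchy--Schwarz inequality give
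\begin{equation}\label{CS}
|\av{\bG^{ab}_{rs}}|\le C\eta\,\|R_a\|_2\|R_b\|_2\le C\big(|\im g_n(z_a)|+|\im g_n(z_b)|\big).
\end{equation}
Here $C$ depends only on the $\zeta$'s, and (\ref{CS}) holds for every real $E$. It follows that $\bg$, $\bg^{-1}$, $\Theta$ and $\Omega$ are bounded. By triangularity, $(\Theta-y)^{-1}$ and $(\Omega-y)^{-1}$ are bounded uniformly in $y\in\R$. By Wiener's lemma the kernel of $\bM$ is bounded in $\ell^1$. So (\ref{E1}) shows that all entries of $\av\bG-\bM$ are $O(\vartheta)$. Proposition 3 therefore gives
\begin{gather}
\bg=\int_k\bM+O(\vartheta)=\int(\Theta-y)^{-1}\nu_n(dy)+O(\vartheta),\qquad
\Omega+\Theta=E+\eta\Lambda+\bg^{-1},\label{app}\\
\eta[\Lambda,\bg]=\int_k[\Delta,\bM]+O(\delta\vartheta).\label{ward2}
\end{gather}

\step{Step 2: $\vartheta=o(\sqrt\eta)$.} Let $z$ be the one of $z_a,\bar z_a$ which lies in $\C^+$. We apply Step 1 with $m=2$, energies $(z,\bar z)$ and twists $(p,0)$, for any $p\in[-\pi,\pi]^d$. Put $M(k)=(w_0(z)-\varepsilon(k))^{-1}$, $M_p=M(\cdot+p)$ and $\Delta_p=\varepsilon(\cdot+p)-\varepsilon$. Then $\bM^{12}=sM_p\overline M$, where $s=-\Omega^{12}$ is bounded. By (\ref{ward2}),
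\[
|s|\,\Big|\int_k\Delta_pM_p\overline M\Big|\le C(\eta+\delta\vartheta).
\]
Integrating $M_p-\overline M=(\Delta_p-2i\im w_0)M_p\overline M$ gives
\[
-\im\int_k\Delta_pM_p\overline M=\im w_0\int_k|M_p-M|^2\ge c\int_k\Delta_p^2\ge c'\delta^2 .
\]
For the last inequality, choose $r_1,\dots,r_N\ne0$ in the support of $v$ which generate the same lattice as this support. On that lattice $|e^{ip\cdot r}-1|\le C|r|\max_j|e^{ip\cdot r_j}-1|$. Now use $\delta=\sum_r|v_r||e^{ip\cdot r}-1|$, (A) and Parseval's identity.

We conclude that
\[
|\bg^{12}|\le C\min\big(1,\;\eta/\delta^2+\vartheta/\delta\big)+C\vartheta .
\]
We average this over $p$, using $\delta\ge c|e^{ip\cdot r_1}-1|$. The average of $\bg^{12}=\eta\sum_re^{ip\cdot r}\av{R(z)_{0r}(R(z)_{0r})^*}$ is $\eta\av{R(z)_{00}(R(z)_{00})^*}\ge\eta(\T-1)$. Hence
\[
\eta\T\le C\sqrt\eta+C\vartheta\log T=C\sqrt\eta+C\,\frac{T^3\log T}{n^2}\,\eta\T .
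\]
By (\ref{scal}), $\eta\T\le C\sqrt\eta$. This holds for each $a$. So for the original system $\vartheta\le Cn^{-2}T^3\sqrt\eta=o(\sqrt\eta)$.

\step{Step 3: The involution.} We return to the twists $\sqrt\eta\,p_a$ and pass to a subsequence along which $\bg,\Omega,\Theta$ converge to $\bg_*,\Omega_*,\Theta_*$. By (\ref{app}),
\[
\bg_*=G_0(\Omega_*)=G_1(\Theta_*),\qquad\Omega_*+\Theta_*=E+\bg_*^{-1}.
\]
Thus $\Phi_E(\Omega_*)=\Omega_*$ in the holomorphic functional calculus. The spectrum of $\Omega_*$ lies in $\{\omega_0,\bar\omega_0\}$, where $\omega_0=\omega_0(E)$. By Proposition 1(ii) these points are \emph{simple} zeros of $\Phi_E(w)-w$. Therefore $(\Omega_*-\omega_0)(\Omega_*-\bar\omega_0)=0$. In other words,
\[
\Omega_*=\re\omega_0+i\,(\im\omega_0)\,Q,\qquad Q^2=1,\qquad Q_{aa}=\sigma_a .
\]
With $\alpha=\re(\omega_0-\varepsilon)^{-1}$ and $\beta=\beta_E$ it follows that
\begin{equation}\label{Nstar}
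N_*:=(\Omega_*-\varepsilon)^{-1}=\alpha-i\beta Q,\qquad\bg_*=\re g(E)-i\pi\rho(E)Q .
\end{equation}

\step{Step 4: The conservation law.} By (A), $\delta=O(\sqrt\eta)$, and $\Delta=\sqrt\eta\,(\bJ+o(1))$ uniformly in $k$, with $\bJ=\operatorname{diag}(p_a\cdot\nabla\varepsilon)$. By Step 2 the error in (\ref{ward2}) is $o(\eta)$. With $N=(\Omega-\varepsilon)^{-1}$ we have $\bM=N+N\Delta N+O(\eta)$.

For any smooth $F$ one has $\int_kF(\varepsilon+\Delta^{aa})=\int_kF(\varepsilon)$. Take for $F$ a primitive of an entry of $(\Omega-y)^{-1}$ and expand to second order. This gives
\[
\int_k[\Delta,N]=-\frac12\int_k[\Delta^2,N^2]+O(\eta^{3/2}).
\]
Divide (\ref{ward2}) by $\eta$ and pass to the limit:
\[
[\Lambda,\bg_*]=\int_k\Big([\bJ,N_*\bJ N_*]-\frac12[\bJ^2,N_*^2]\Big).
\]
By (\ref{Nstar}) and $Q^2=1$, the first term of the integrand is $-i\alpha\beta[\bJ^2,Q]-\beta^2[\bJ,Q\bJ Q]$, and the second contributes $+i\alpha\beta[\bJ^2,Q]$. Hence
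\[
i\pi\rho(E)\,[\Lambda,Q]=\int_k\beta^2\,[\bJ,Q\bJ Q].
\]
By (\ref{D}) this is the second equation in (\ref{Q}). Proposition 2 shows that all subsequences give the same $Q$. Since $F_T(E)=\bg^{1m}$, (\ref{Nstar}) proves (\ref{univ}). \qed

\section{Invariance principle}\label{S4}

We can now prove the main result. Recall the definitions (\ref{UT}) and (\ref{sde}).

\head{Theorem 3} Assume (A) and (B). Let $p_1,\dots,p_m\in\R^d$, let $s_a,t_a$ be real numbers in any order, and let $\phi$ be bounded and continuous. In every scaling limit (\ref{scal}),
\begin{multline}\label{IP}
\tau\big(U^T_{p_1}(s_1,t_1)\cdots U^T_{p_m}(s_m,t_m)\,\phi(H)\big)\\
\longrightarrow\int_\B\varphi_E\big(U_{p_1}(s_1,t_1)\cdots U_{p_m}(s_m,t_m)\big)\,\phi(E)\rho(E)\,dE .
\end{multline}

\head{Remark} There is no average over time, and $\phi$ need not vanish near the band edges.

\head{Proof} By inserting factors $U_0^T=U_0=1$ we may assume that $m\ge2$, $s_a=t_{a-1}$, $t_0=t_m=0$ and $p_m=0$. Write $H_{(a)}=H^{p_a/\sqrt T}$. Since $U^T_{p_a}(s,t)=e^{iTsH}e^{iT(t-s)H_{(a)}}e^{-iTtH}$, the left side of (\ref{IP}) is
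\[
W_T(t_1,\dots,t_{m-1})=\tau\Big(\prod_{a=1}^me^{iT(t_a-t_{a-1})H_{(a)}}\;\phi(H)\Big).
\]
We have $|W_T|\le\|\phi(H)\|_2$, and the distribution of $H$ under $\tau$ converges weakly to $\rho\,dE$. So we may take $\phi$ smooth with compact support.

\step{Step 1: (\ref{univ}) holds in $L^1(dE)$,} the limit being $0$ outside $\B$. The functions $E\mapsto|\im g_n(E+\eta\zeta_a)|/\pi$ are probability densities. By Proposition 4 they converge on $\B$ to $\rho$, and $\int_\B\rho=1$. By Scheff\'e's lemma they converge in $L^1(\R)$. The claim follows from (\ref{CS}) and generalized dominated convergence.

\step{Step 2: The $W_T$ are equicontinuous.} Replacing $t_a$ by $t_a+h$ changes $W_T$ by at most $\|\phi\|_\infty\|e^{iThH_{(a)}}e^{-iThH_{(a+1)}}-1\|_2$. Consider the joint spectral measure, at the vector $1\in L^2(\tau)$, of left multiplication by $H_{(a)}$ and right multiplication by $H_{(a+1)}$. Let $\lambda_T$ be its image under $(x,y)\mapsto T(x-y)$. The square of the above $2$-norm is $\int(2-2\cos h\xi)\,\lambda_T(d\xi)$, so it suffices to show that the $\lambda_T$ are tight.

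Apply Step 1 to two resolvents with $\im\zeta_1>0>\im\zeta_2$, and put $\zeta=\zeta_1-\zeta_2$. The residue theorem and (\ref{pole}) give
\[
\int\frac{\lambda_T(d\xi)}{\zeta-\xi}=\frac1{2\pi i}\int F_T(E)\,dE\longrightarrow
\int_\B\frac{\rho(E)\,dE}{\zeta+iD_E(p_a-p_{a+1})} .
\]
The limit is the Cauchy transform of a probability measure. Hence the $\lambda_T$ converge weakly and are tight.

\step{Step 3: Identification of the limit.} We have $\eta R_a=\int k_a(s)e^{iTs(E-H_{(a)})}ds$. Insert this into $F_T$. Substitute $s=t_{a-1}-t_a$ in the $a$-th integral for $a<m$, and $s=t_{m-1}+u/T$ in the last one. With $\hat\phi(u)=\int\phi(E)e^{iuE}dE$ we obtain
\begin{multline*}
\int\phi F_T\,dE=\int du\,\hat\phi(u)\int dt_1\cdots dt_{m-1}\;k_m(t_{m-1}+u/T)\prod_{a<m}k_a(t_{a-1}-t_a)\\
\times\tau\Big(\prod_{a=1}^me^{iT(t_a-t_{a-1})H_{(a)}}\;e^{-iuH}\Big).
\end{multline*}
By dominated convergence, dropping $u/T$ costs $o(1)$. The right side is then $2\pi\int\kappa W_T+o(1)$. Let $W_*$ be a locally uniform limit point of $W_T$, and let $W_E$ be the function (\ref{loop}) for $D=D_E$. Step 1 and (\ref{QW}) give
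\[
\int\kappa\,W_*=\int\kappa\int_\B W_E\,\phi(E)\rho(E)\,dE
\]
for all non-real $\zeta_a$. Fix the signs $\sigma_a$ and the number $\zeta_m$. As functions of $\zeta_1,\dots,\zeta_{m-1}$, both sides are Laplace transforms of bounded functions on an orthant. Hence $W_*=\int_\B W_E\,\phi\rho\,dE$ almost everywhere on the cone $\{\kappa\neq0\}$. These cones cover $\R^{m-1}$ up to a null set, and both functions are continuous. The Arzel\`a--Ascoli theorem completes the proof. \qed

Theorem 3 contains a classical and a free limit theorem. Let $\mathrm B_E$ be the classical Brownian motion with $\E\,e^{ip\cdot\mathrm B_E(t)}=e^{-tD_E(p)}$. The displacement
\[
S_T(t)=X_T(t)-X_T(0)=T^{-1/2}\int_0^{Tt}e^{isH}\,\nabla\varepsilon\;e^{-isH}\,ds
\]
is a bounded operator; here $\nabla\varepsilon$ acts in momentum space.

\head{Theorem 4} Assume (A) and (B).

(i) Let $0\le t_1\le\dots\le t_\ell$, let $\chi_j$ be Schwartz functions on $\R^d$, and put $Y=\chi_1(X_T(t_1))\cdots\chi_\ell(X_T(t_\ell))$. In every scaling limit
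\[
\tau(YY^*)\longrightarrow\int_\B\E\prod_j|\chi_j(\mathrm B_E(t_j))|^2\,\rho(E)\,dE .
\]

(ii) Let $n=\infty$. As $T\to\infty$, the mean square displacement $\tau[(q\cdot S_T(1))^2]$ increases to $2\bar D(q)$, where $\bar D(q)=\int_\B D_E(q)\rho(E)\,dE\le\infty$. If $\nu$ has compact support, $\bar D$ is finite.

(iii) Let $n=\infty$ and let $\bar D$ be finite. For bounded Lipschitz functions $\chi_j$ on $\R$, all $q_j\in\R^d$ and $t_j\in\R$, and bounded continuous $\phi$,
\[
\lim_{T\to\infty}\tau\Big(\prod_j\chi_j(q_j\cdot S_T(t_j))\;\phi(H)\Big)
=\int_\B\varphi_E\Big(\prod_j\chi_j(q_j\cdot S(t_j))\Big)\phi(E)\rho(E)\,dE .
\]

\head{Remarks} 1. For $|\chi_j|\le1$, $\tau(YY^*)$ is the probability that an electron starting at the origin passes the successive position filters $\chi_j$. So at given energy the measured position is gaussian, while the displacement operator is semicircular with the same variance.

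2. The proof of (ii) uses the absence of vertex corrections, known from \cite{Vel,NS2}.

\head{Proof} (i) Expand the $\chi_j$ in plane waves $e^{iq_j\cdot x}$. Put $p_j=q_j+\dots+q_\ell$ and $t_0=0$. Since $\langle0|e^{-ip\cdot X}=\langle0|$,
\[
\langle0|\,e^{iq_1\cdot X_T(t_1)}\cdots e^{iq_\ell\cdot X_T(t_\ell)}=\langle0|\,U^T_{p_1}(t_0,t_1)\cdots U^T_{p_\ell}(t_{\ell-1},t_\ell).
\]
Pair this with the adjoint of the same expression for wave vectors $q_j'$. By Theorem 3 the limit at energy $E$ is $\varphi_E(u_1\cdots u_\ell\,u_\ell'^*\cdots u_1'^*)$, where $u_j=U_{p_j}(t_{j-1},t_j)$ and $u_j'=U_{p_j'}(t_{j-1},t_j)$. The innermost product $u_\ell u_\ell'^*$ is free from the rest and may be replaced by its trace. Iterating and using (\ref{ito}) gives
\[
\prod_je^{-(t_j-t_{j-1})D_E(p_j-p_j')}=\E\exp\Big(i\sum_j(q_j-q_j')\cdot\mathrm B_E(t_j)\Big).
\]
Dominated convergence in the wave vectors proves (i).

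(ii) Put $J=q\cdot\nabla\varepsilon$ and $M_z=(\omega_0(z)-\varepsilon)^{-1}$. Then $\int_kM_{z_1}JM_{z_2}=0$, since the integrand is a derivative. So for $m=2$ and $B_1=J$ a diagonal $\Sigma_r$ solves (\ref{cpa}), and Theorem 1 gives
\[
\tau(R(z_1)JR(z_2)J)=\int_kJ^2M_{z_1}M_{z_2}.
\]
For each $k$, $z\mapsto M_z(k)$ is the Cauchy transform of a probability measure $A_k$, and $\int_kA_k=\rho\,dE$. Hence for almost every $k$ the measure $A_k$ is carried by $\B$, where it has the density $\beta_E(k)/\pi$. By Stieltjes inversion the velocity correlation is
\[
C(s)=\tau(e^{isH}Je^{-isH}J)=\int_kJ^2\,\Big|\int e^{isE}A_k(dE)\Big|^2\ge0 .
\]
Therefore $\tau[(q\cdot S_T(1))^2]=\int_{-T}^T(1-|s|/T)\,C(s)\,ds$ increases to $\int_\R C$. By Plancherel's theorem this equals $\frac2\pi\int_\B dE\int_kJ^2\beta_E^2=2\bar D(q)$.

Let $\nu$ be supported in $[-L,L]$, so that $\B$ is bounded. On $\B$ we have $\theta_0+\theta_1=1$ and $\beta_E\le1/\im\omega_0$. Hence $\rho D_E(q)\le CI_0=C|g|^2/(1-\theta_1)$. Moreover
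\[
1-\theta_1=\frac1{2I_1}\iint\frac{|x-y|^2\,\nu(dx)\nu(dy)}{|\omega_1-x|^2|\omega_1-y|^2}
\ge\frac{\operatorname{Var}\nu}{2(|\omega_1|+L)^2}.
\]
The function $g$ is bounded. So is $g\omega_0$, because $wG_0(w)\to1$ at infinity. Then $g\omega_1=1+Eg-g\omega_0$ is bounded on $\B$, and so is $\rho D_E(q)$.

(iii) Let $\xi_T$ be a random variable with the distribution of $q\cdot X_T(t)$ under $\tau$. Its characteristic function is $\lambda\mapsto\tau(U^T_{\lambda q}(0,t))$. By Theorem 3 it converges in law to a gaussian mixture of variance $2|t|\bar D(q)$. Since $X|0\rangle=0$, (ii) shows that its second moment converges to this variance. So $\xi_T^2$ is uniformly integrable along any sequence $T\to\infty$.

For $\lambda>0$ put $Z_{T,\lambda}=\lambda^{-1}\im U^T_{\lambda q}(0,t)$. Using $X|0\rangle=0$ again,
\[
\|Z_{T,\lambda}-q\cdot S_T(t)\|_2^2\le\Big\|\frac{U^T_{\lambda q}(0,t)-1}{i\lambda}-q\cdot S_T(t)\Big\|_2^2
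=\E\Big|\frac{e^{i\lambda\xi_T}-1}{i\lambda}-\xi_T\Big|^2 .
\]
The right side tends to $0$ as $\lambda\to0$, uniformly along the sequence. By (\ref{sde}), also $\lambda^{-1}\im U_{\lambda q}(0,t)\to q\cdot S(t)$ in $2$-norm for each $E$. In a tracial algebra, $\|\chi(Z)-\chi(Z')\|_2\le\operatorname{Lip}(\chi)\|Z-Z'\|_2$ for self-adjoint $Z,Z'$. It thus suffices to prove the assertion with these approximants, for fixed $\lambda$. They are bounded by $1/\lambda$, so the $\chi_j$ may be replaced by polynomials, and Theorem 3 applies. \qed

\section{Discussion of specific distributions}\label{S5}

\subsubsection*{1. Deterministic noise}
If $\nu$ is a point mass, then $S_T(t)=\sqrt T\,t\,\nabla\varepsilon$ and the motion is ballistic. So (B) cannot be weakened.

\subsubsection*{2. The Lloyd model}
For the Cauchy distribution of width $\gamma$ one has $h_1=i\gamma$. Hence $\omega_0(E)=E+i\gamma$ and $\B=\R$. From $\int\beta_E^2\,dE=\pi/(2\gamma)$ we get
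\[
\bar D(q)=\frac1{2\gamma}\sum_r(q\cdot r)^2|v_r|^2 .
\]
All parts of Theorem 4 apply, although $\nu$ has no mean.

\subsubsection*{3. The Wegner model}
For the semicircle law of variance $M$, (\ref{sys}) becomes $\omega_0=E-MG_0(\omega_0)$. Theorem 2 extends the diffusive pole of \cite{Weg} to all orders.

\subsubsection*{4. The binary alloy}
For $\nu=\frac12(\delta_\lambda+\delta_{-\lambda})$ one has $h_1(w)=-\lambda^2/w$. The band consists of the energies at which
\[
(E-\omega_0)\big(E+h_0(\omega_0)\big)=\lambda^2
\]
has a solution $\omega_0\in\C^+$. All four theorems hold for every $\lambda>0$, including the split-band regime $\lambda>\|H_0\|$.

\section{Summary}\label{S6}

Under (A) and (B), the Green functions of all orders of the free Anderson model are given by one uniquely solvable matrix CPA equation. At each energy inside the band their diffusive limit depends on the model only through $\rho(E)$ and $D_E$. In the time domain this limit is a family of free unitary Brownian motions. Time-ordered position measurements see a classical Brownian motion. When $\bar D$ is finite, in particular for bounded disorder, the displacement operator of the free model converges to a free Brownian motion.

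For finitely many orbitals, Theorems 2, 3 and 4(i) hold as long as $T^3\log T\ll n^2$. This range comes from the Poincar\'e inequality, and we do not expect it to be optimal. Nothing is claimed about $T\to\infty$ at fixed finite $n$.

\end{document}
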